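\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{identity}{Moment identity}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dg}{\mathrm{dg}}
\newcommand{\off}{\mathrm{off}}

\begin{document}

\title{Short Proofs via Independent Indices for Qudit Classical Shadow Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Expectation values $\tr(\rho O)$ in any dimension $d$ can be estimated, with constant post-processing per measurement, by classical shadow tomography with dense dual bases (DDB-ST). The main guarantee for this protocol, due to Wang, bounds the single-shot variance by $2d\tr(O_0^2)$ for every state and by $2\tr(O_0^2)$ on Haar average, where $O_0$ is the traceless part of $O$. In this work, we give a short, self-contained proof. A snapshot is labeled by two independent uniform indices and a random fourth root of unity. One elementary moment identity with a parameter $s$ then yields the reconstruction channel at $s=1$ and both variance bounds at $s=d$. Wang's theorem on stabilizer states follows by Gaussian elimination, and its additional error term can be removed. A separate refinement lowers the worst-case constant from $2d$ to $d+1$, which is within $1$ of optimal.
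\end{abstract}

\maketitle

\textit{Introduction---}Predicting $\tr(\rho O)$ from copies of a $d$-dimensional state $\rho$ has two costs: the number of copies, and the classical work spent on each outcome. Both are of interest for bounded-norm (BN) observables, meaning Hermitian $O$ with known trace and $\tr(O^2)\le\poly(\log d)$.

Classical shadows with random Clifford measurements control the first cost for qubits~\cite{huang}, and have been extended to qudits of odd prime dimension~\cite{mao}. Their snapshots are usually dense, so the second cost can be exponential in the number of particles. Wang~\cite{wang} addressed this by measuring in the dense dual bases (DDBs) of Ref.~\cite{ddb}, whose vectors have at most two nonzero amplitudes. He determined the reconstruction channel of the resulting protocol, DDB-ST, proved its worst-case and average variance bounds, and applied them to stabilizer states.

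In this work, we derive the channel and the variance bounds from a single average. The observation behind it is that the DDB weights are exactly those obtained by drawing two indices \emph{independently}, with coincidences allowed. Basis states and superpositions are then described by one formula, and its second moment can be read off term by term. Table~\ref{tab} compares this route with the earlier ones. We number Theorems~1--3 as in Ref.~\cite{wang} and use no result of that paper in the proofs.

\begin{table}[b]
\caption{Routes to the channel (Theorem~1) and the performance guarantee (Theorem~2).}
\label{tab}
\footnotesize
\begin{tabular}{lll}
\hline\hline
Route & Channel & Variance\\
\hline
Ref.~\cite{wang} & projector expansion & second expansion\\
Frames~\cite{innocenti} & needed as input & spectral bound\\
This work & Eq.~\eqref{eq:moment}, $s=1$ & Eq.~\eqref{eq:moment}, $s=d$\\
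\hline\hline
\end{tabular}
\end{table}

\textit{Limitations of earlier proofs---}The channel is obtained in Ref.~\cite{wang} by expanding four projectors for each pair $j<k$, adding the basis states, and rearranging the double sums. The variance requires a second expansion for an auxiliary operator, followed by an estimate of the cross terms between its diagonal entries.

The theory of measurement frames~\cite{scott,innocenti} offers the shortest alternative known to us. It expresses the average second moment through the inverse frame superoperator and bounds it by the least eigenvalue~\cite[Eqs.~(22)--(25)]{innocenti}. This replaces the second expansion. However, the frame superoperator is a multiple of the channel, so the first calculation is still needed.

Several of our ingredients are borrowed. Phase averaging is standard for state designs~\cite{iosue}, and diagonal and off-diagonal parts are treated separately in equatorial and phase shadows~\cite{park,phase}. Bounding each Born probability by its maximum, and restricting a stabilizer state to its support, are steps of Ref.~\cite{wang}. That paper also samples DDB projectors from the distribution used below, by a two-branch procedure that does not enter its analysis. Our contribution is the description by independent indices and the resulting identity, which does the work of both calculations.

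\textit{Snapshots with independent indices---}Let $d\ge2$ and $P_t=|t\rangle\langle t|$. The set $\mathcal S_{\rm DDB}$ consists of the $P_t$ and the projectors onto
\begin{equation}\label{eq:states}
\frac{|j\rangle+\omega|k\rangle}{\sqrt2},\qquad j\ne k,\quad \omega\in\{1,i,-1,-i\}.
\end{equation}
DDB-ST measures in a basis chosen uniformly from a list of $2d$ orthonormal bases. For even $d$, the computational basis is listed twice. We need only one feature of the list: among its $2d^2$ projectors, each $P_t$ occurs twice and every other member of $\mathcal S_{\rm DDB}$ occurs once.

Now draw $j,k\in\{0,\dots,d-1\}$ and $\omega\in\{\pm1,\pm i\}$ uniformly and independently. Let $\Pi$ be the projector onto the state~\eqref{eq:states} if $j\ne k$, and let $\Pi=P_j$ if $j=k$. We write $\E$ for this average, and $\E_\sigma$ for the average over the projector observed when a state $\sigma$ is measured. They are related by
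\begin{equation}\label{eq:born}
\E_\sigma f(\Pi)=d\,\E\big[\tr(\sigma\Pi)f(\Pi)\big].
\end{equation}
Split a Hermitian matrix into its diagonal and off-diagonal parts, $A=A^{\dg}+A^{\off}$. For real $s$, put
\begin{align}
X_s(A)&=2\tr\big[(A^{\dg}+sA^{\off})\Pi\big]\nonumber\\
&=A_{jj}+A_{kk}+2s\operatorname{Re}(\omega A^{\off}_{jk}).\label{eq:X}
\end{align}
The second line also holds for $j=k$, since $A^{\off}_{jj}=0$.

\begin{identity}
For Hermitian $A,B$ and real $s$,
\begin{multline}\label{eq:moment}
\E[X_s(A)X_s(B)]=\frac{2}{d^2}\big[\tr A\,\tr B\\
+d\tr(A^{\dg}B^{\dg})+s^2\tr(A^{\off}B^{\off})\big].
\end{multline}
\end{identity}

All proofs are given in full in the Supplemental Material. The measurement channel is $\M(\rho)=\E_\rho\Pi$, and the choice $s=1$ identifies it.

\begin{theorem}[Reconstruction channel]
In every dimension $d\ge2$,
\begin{align}
\M(A)&=\frac1{2d}\big[\tr(A)I+dA^{\dg}+A^{\off}\big],\label{eq:M}\\
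\M^{-1}(A)&=2A^{\dg}+2dA^{\off}-\frac{\tr A}{d}I.\label{eq:Minv}
\end{align}
\end{theorem}

Substituting $A^{\off}=A-\sum_t A_{tt}P_t$ gives the formulas as printed in Ref.~\cite{wang}. The snapshot is $\tilde\rho=\M^{-1}(\Pi)$. We assume, as in that paper, that entries of $O$ can be read and combined at unit cost.

\begin{property}
The unbiased estimator of $\tr(\rho O)$ is
\begin{equation}\label{eq:est}
\tr(\tilde\rho O)=X_d(O)-\frac{\tr O}{d}.
\end{equation}
Given $\tr O$, it takes $O(1)$ operations to evaluate. The matrix $\tilde\rho+I/d$ has at most four nonzero entries and can be stored in $O(\log d)$ bits.
\end{property}

Let $O_0=O-\tr(O)I/d$. When $\sigma$ is measured, the variance of the estimator is at most
\begin{equation}\label{eq:norm}
\|O_0\|_\sigma^2:=\E_\sigma\big[\big(\tr[\Pi\,\M^{-1}(O_0)]\big)^2\big].
\end{equation}
The choice $s=d$ bounds this quantity and gives the main theorem.

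\begin{theorem}[Performance guarantee]
For a state $\sigma$, let $\kappa(\sigma)=d\max_{\Pi\in\mathcal S_{\rm DDB}}\tr(\sigma\Pi)$. Every Hermitian $O$ satisfies
\begin{equation}\label{eq:main}
\|O_0\|_\sigma^2\le2\kappa(\sigma)\tr(O_0^2).
\end{equation}
In particular, in the worst case,
\begin{equation}\label{eq:worst}
\|O_0\|_{\rm shadow}^2:=\max_\sigma\|O_0\|_\sigma^2\le2d\tr(O_0^2),
\end{equation}
and the Haar average of $\|O_0\|_\sigma^2$ is
\begin{equation}\label{eq:avg}
\|O_0\|_{I/d}^2\le2\tr(O_0^2).
\end{equation}
\end{theorem}

\begin{definition}[Ref.~\cite{wang}]
We call $\rho$ approximately DDB-average when $|\tr(\rho\Pi)-1/d|\le\poly(\log d)/d$ throughout $\mathcal S_{\rm DDB}$.
\end{definition}

\begin{lemma}
Such a state has $\|O_0\|_\rho^2\le\poly(\log d)\tr(O_0^2)$.
\end{lemma}

\textit{Complexity comparison---}If an unbiased estimator has variance at most $v>0$, the median of means reaches error $\epsilon$ with failure probability $\delta\le1/2$ from
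\begin{equation}\label{eq:N}
N=O\big(\lceil v/\epsilon^2\rceil\log(1/\delta)\big)
\end{equation}
samples. By Property~1, the post-processing time is $O(N)$. For BN observables and fixed $\epsilon,\delta$, both costs are therefore $d\poly(\log d)$ in the worst case and $\poly(\log d)$ for approximately DDB-average states. These are the complexities of Ref.~\cite{wang}.

\textit{Stabilizer state examples---}An $n$-qubit stabilizer state has the form~\cite{dehaene}
\begin{equation}\label{eq:stab}
|\Psi\rangle=2^{-r/2}\sum_{u\in\mathbb F_2^r}c(u)\,|Ru+t\rangle,\qquad|c(u)|=1,
\end{equation}
where $t\in\mathbb F_2^n$ and $R$ is a binary $n\times r$ matrix of rank $r$. We take $R$ and $t$ as known. The phases $c(u)$ will play no role.

\begin{property}
For every $\Pi\in\mathcal S_{\rm DDB}$, we have $\langle\Psi|\Pi|\Psi\rangle\le2/2^r$.
\end{property}

The factor $2$ is missing in Ref.~\cite{wang}, which affects only constants there. The state $|+\rangle^{\otimes n}$ shows that it is needed.

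\begin{theorem}
Let $|\Psi\rangle$ be as in Eq.~\eqref{eq:stab} and let $O$ be Hermitian. A circuit of $O(n^2)$ CNOT and $X$ gates, found in time $O(n^3)$ and followed by $r$-qubit DDB-ST, gives an unbiased estimator of $\langle\Psi|O|\Psi\rangle$ with variance at most $5\tr(O^2)$. Each sample is processed in time $O(n^2)$. Hence, for BN observables, $\poly(n,1/\epsilon,\log(1/\delta))$ samples and time give error $\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The corresponding result of Ref.~\cite{wang} has error $\epsilon+\sqrt{\tr(O^2)/2^r}$, or $\epsilon$ for off-diagonal $O$. Its proof uses the CH-form of Ref.~\cite{bravyi} and treats small $r$ separately. Here a relabeling of basis states suffices, and the error is $\epsilon$ for all $r$ and $O$.

\textit{Conclusion and discussion---}In this work, we reduced the analysis of DDB-ST to one average over two independent indices and a phase. The same labels also give $\|O_0\|_\sigma^2$ exactly, with the following consequence, which is not needed for Theorems~1--3.

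\begin{property}
For all $d\ge2$, $\|O_0\|_{\rm shadow}^2\le(d+1)\tr(O_0^2)$. The constant cannot be taken smaller than $d$.
\end{property}

Thus DDB-ST obeys the worst-case bound known for state 2-designs (see, e.g., Ref.~\cite{yang}), although its ensemble is not a 2-design.

Two questions remain. First, the best constant in Property~3 lies in $[d,d+1]$, and we have not determined it. Second, Ref.~\cite{wang} proposes snapshots with more nonzero amplitudes as a way to lower the sample complexity. It would be useful to know whether drawing more independent indices keeps their analysis equally short.

\clearpage
\onecolumngrid
\appendix
\begin{center}\textbf{Supplemental Material}\end{center}

\section{Classical shadow framework with random DDB measurements}

This section recalls standard background. The argument itself begins in the next section.

\paragraph{The bases.}
A pairing of the indices gives two orthonormal bases. One uses $\omega=\pm1$ on every pair, the other uses $\omega=\pm i$, and an unpaired index $x$ contributes $|x\rangle$ to both. The classical round-robin schedule provides suitable pairings. For odd $d$ and each $c\in\mathbb Z_d$, pair $x$ with $c-x$. Every pair then occurs once, and every index is unpaired once. For even $d$, take the pairings of $\mathbb Z_{d-1}$, join the unpaired index to $d-1$, and add the computational basis twice. The resulting lists have the multiplicities stated in the main text, as do those of Ref.~\cite{ddb}. The law of the observed projector depends only on these multiplicities.

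For $d=2^r$, one may instead pair $x$ with $x+a$, for uniform $a\in\mathbb F_2^r$. If $a=0$, measure in the computational basis. Otherwise, choose $p$ with $a_p=1$ and apply a CNOT from qubit $p$ to each other qubit in the support of $a$. Partners now differ only in bit $p$. Measure that qubit in the Pauli $X$ or $Y$ basis with equal probability, and the others in the $Z$ basis. This takes $O(r)$ gates.

\paragraph{Median of means.}
As in Ref.~\cite{huang}, Chebyshev's inequality shows that a mean of $\lceil4v/\epsilon^2\rceil$ samples has error above $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of $K$ such means has error above $\epsilon$ with probability at most $e^{-K/8}$. This gives Eq.~\eqref{eq:N}.

\section{Proof of the moment identity: averaging over the labels}

Of the $4d^2$ labels $(j,k,\omega)$, four give each $P_t$. Every other projector is given by two, namely $(j,k,\omega)$ and $(k,j,\bar\omega)$. So $\Pi$ is distributed as a uniform entry in the list of $2d^2$ projectors. The experiment returns a given entry with probability $\tr(\sigma\Pi)/(2d)$, which is $d\tr(\sigma\Pi)$ times its uniform probability. This proves Eq.~\eqref{eq:born}.

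Since $\E\omega=\E\omega^2=0$, the average of $X_s(A)X_s(B)$ over $\omega$ is
\[
(A_{jj}+A_{kk})(B_{jj}+B_{kk})+2s^2\operatorname{Re}\big(A^{\off}_{jk}B^{\off}_{kj}\big).
\]
Since $j$ and $k$ are independent and uniform,
\[
\E[A_{jj}B_{kk}]=\frac{\tr A\,\tr B}{d^2},\qquad
\E[A_{jj}B_{jj}]=\frac{\tr(A^{\dg}B^{\dg})}{d},\qquad
\E[A^{\off}_{jk}B^{\off}_{kj}]=\frac{\tr(A^{\off}B^{\off})}{d^2}.
\]
Adding the terms gives Eq.~\eqref{eq:moment}. \qed

\section{Proof of Theorem 1 and Property 1: the case $s=1$}

By Eq.~\eqref{eq:born}, the channel is the linear map $\M(A)=d\,\E[\tr(A\Pi)\Pi]$. As $X_1(A)=2\tr(A\Pi)$, the moment identity gives, for all Hermitian $A,B$,
\[
\tr[\M(A)B]=\frac d4\,\E[X_1(A)X_1(B)]
=\frac1{2d}\tr\big[\big(\tr(A)I+dA^{\dg}+A^{\off}\big)B\big].
\]
This is Eq.~\eqref{eq:M}. It shows that $\M$ preserves the trace, and solving for $A^{\dg}$ and $A^{\off}$ gives Eq.~\eqref{eq:Minv}. \qed

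For Property~1, note that $\E_\rho\tilde\rho=\M^{-1}(\M(\rho))=\rho$ and $\tilde\rho+I/d=2\Pi^{\dg}+2d\,\Pi^{\off}$. Taking the trace against $O$ gives Eq.~\eqref{eq:est}. The latter matrix is supported on rows and columns $j,k$, and its label takes $2\lceil\log_2d\rceil+2$ bits. Equation~\eqref{eq:X} reads at most three entries of $O$. \qed

\section{Proof of Theorem 2 and Lemma 1: the case $s=d$}

By Eq.~\eqref{eq:Minv}, $\tr[\Pi\,\M^{-1}(O_0)]=X_d(O_0)$. This differs from the estimator~\eqref{eq:est} by a constant, so $\|O_0\|_\sigma^2$ bounds the variance. Equation~\eqref{eq:born} and the moment identity with $A=B=O_0$ give
\[
\|O_0\|_\sigma^2\le\kappa(\sigma)\,\E\big[X_d(O_0)^2\big]
=2\kappa(\sigma)\Big(\frac1d\tr\big[(O_0^{\dg})^2\big]+\tr\big[(O_0^{\off})^2\big]\Big)
\le2\kappa(\sigma)\tr(O_0^2).
\]
Now $\kappa(\sigma)\le d$ gives Eq.~\eqref{eq:worst}, $\kappa(I/d)=1$ gives Eq.~\eqref{eq:avg}, and $\kappa(\rho)\le1+\poly(\log d)$ gives Lemma~1. Finally, $\|O_0\|_\sigma^2$ is linear in $\sigma$, so its Haar average is its value at $I/d$. \qed

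\section{Proof of Property 2 and Theorem 3: stabilizer states}

Every amplitude of $|\Psi\rangle$ has modulus at most $2^{-r/2}$. Its overlap with a state~\eqref{eq:states} therefore has modulus at most $\sqrt2\cdot2^{-r/2}$, which proves Property~2.

For Theorem~3, put $D=2^r$. If $r=0$, the answer is the entry $O_{tt}$, so assume $r\ge1$.

\textbf{Relabeling the support.}
Append columns to $R$ to form an invertible binary matrix $G$. In time $O(n^3)$, Gaussian elimination writes $G^{-1}$ as a product of $O(n^2)$ row additions, each of which is a CNOT gate. Together with $X$ gates, they implement $|x\rangle\mapsto|G^{-1}(x+t)\rangle$. This circuit sends $|\Psi\rangle$ to $|\Phi\rangle|0^{n-r}\rangle$, where $|\Phi\rangle=D^{-1/2}\sum_uc(u)|u\rangle$. Define the principal submatrix $B_{uv}=O_{Ru+t,\,Rv+t}$. Then
\[
\langle\Psi|O|\Psi\rangle=\langle\Phi|B|\Phi\rangle,\qquad
\tr(B^2)\le\tr(O^2),\qquad
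\kappa(|\Phi\rangle\langle\Phi|)\le2,
\]
where the last bound is Property~2 in dimension $D$.

\textbf{Estimation.}
Run DDB-ST on $|\Phi\rangle$. By Property~1 and Theorem~2, $X_D(B)$ has mean $\langle\Phi|B|\Phi\rangle+\tr(B)/D$ and variance at most $4\tr(B_0^2)\le4\tr(B^2)$. We do not know $\tr(B)/D$, but a random diagonal entry estimates it without bias, as in Monte Carlo trace estimation~\cite{avron}. So draw an independent uniform $\ell\in\mathbb F_2^r$ and output
\[
Y=X_D(B)-B_{\ell\ell}.
\]
Its mean is $\langle\Psi|O|\Psi\rangle$, and
\[
\Var Y\le4\tr(B^2)+\frac{\tr(B^2)}{D}\le5\tr(O^2).
\]
It uses at most four entries of $O$, whose addresses take $O(n^2)$ operations to compute. Equation~\eqref{eq:N} completes the proof. \qed

The estimator of Ref.~\cite{wang} omits the trace correction. Its bias is $|\tr B|/D\le\sqrt{\tr(O^2)/D}$ by Cauchy--Schwarz, and vanishes for off-diagonal $O$. Thus the original statement follows as well.

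\section{Proof of Property 3: exact second moment}

Write $L=O_0^{\dg}$ and $F=O_0^{\off}$. By Eq.~\eqref{eq:born}, $\|O_0\|_\sigma^2=\frac d2\,\E[X_1(\sigma)X_d(O_0)^2]$. Odd powers of $\omega$ average to zero. Using also the symmetry between $j$ and $k$, we obtain
\[
\|O_0\|_\sigma^2
=d\,\E\Big[\sigma_{jj}\big((L_{jj}+L_{kk})^2+2d^2|F_{jk}|^2\big)\Big]
+2d^2\,\E\Big[(L_{jj}+L_{kk})\operatorname{Re}(F_{jk}\sigma_{kj})\Big].
\]
Since $\tr L=0$, this equals $\tr(\sigma V)$ with
\[
V=L^2+\frac{\tr(L^2)}{d}I+2(LF+FL)+2d\,(F^2)^{\dg}.
\]
Put $x=\sqrt{\tr(L^2)}$ and $y=\sqrt{\tr(F^2)}$. We bound the terms of $V$ in operator norm.
\begin{itemize}
\item By Cauchy--Schwarz, $L_{jj}^2=(\sum_{k\ne j}L_{kk})^2\le(d-1)(x^2-L_{jj}^2)$. Hence $L_{jj}^2+x^2/d\le x^2$.
\item The entries of $LF+FL$ are $(L_{jj}+L_{kk})F_{jk}$, and $|L_{jj}+L_{kk}|\le\sqrt2\,x$ for $j\ne k$. Its Frobenius norm, and so its operator norm, is at most $\sqrt2\,xy$.
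\item Row $j$ and column $j$ of $F$ have equal norms and meet in a zero entry. Hence $(F^2)_{jj}\le y^2/2$.
\end{itemize}
For $d\ge2$, it follows that
\[
\|O_0\|_{\rm shadow}^2\le x^2+2\sqrt2\,xy+dy^2\le3x^2+(d+1)y^2\le(d+1)\tr(O_0^2).
\]
For $O=|0\rangle\langle1|+|1\rangle\langle0|$, we have $V=2d(P_0+P_1)$, so $\|O_0\|_{\rm shadow}^2=2d=d\tr(O_0^2)$. \qed

\end{document}
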